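# A phase transition in the gap-free convergence rate of UCT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error of UCT over all leaf values on a fixed planning or game tree whose branching factor depends only on the level. A one-dimensional recursion on the tree's shape locates a breakdown level. Below that level, the error after $n$ simulations is an explicit constant times $\sqrt{\log n/n}$. At that level it is a slower power of $n$, and each further move of the same player adds a logarithm. For complete planning trees, the square-root rate survives up to depth four with two actions, and only at depth one with seven or more, whatever the exploration constant. The rates are tight up to constant factors for deterministic rewards, and the same exponents hold with high probability under sub-Gaussian noise. We also characterize the level-dependent exploration constants that restore the square-root rate.

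*Key words:* Monte Carlo tree search, UCT, gap-free regret, phase transition, index equalization, game trees

## 1 Introduction

UCT (Kocsis and Szepesvári, 2006) searches a tree by running the UCB1 rule of Auer et al. (2002) at every node. It is the standard form of Monte Carlo tree search (Browne et al., 2012). UCB1 has two classical guarantees. Its regret is $O(\log n)$ with a constant that depends on the gaps between the arms, and it is $O(\sqrt{Kn\log n})$ whatever the gaps are. Only the second, *gap-free*, guarantee tells a user who does not know the rewards how many simulations suffice.

For UCT, the existing theory fixes the rewards or changes the algorithm. Kocsis and Szepesvári (2006) state a bias bound of order $\log n/n$ on a fixed instance. Shah et al. (2020) identify a gap in its proof and analyze a polynomial bonus instead. Zhang et al. (2026) obtain regret asymptotics on a fixed deterministic tree, with an instance-dependent remainder. Coquelin and Munos (2007) prove a gap-free bound for a modified algorithm whose bonus grows like $(1+\sqrt2)^h$ with the height $h$ in a binary tree. They also construct a chain on which UCT needs a tower of exponentials in the depth to find the best leaf, an argument corrected by Orseau and Munos (2024).

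The chain is one instance for each depth. It leaves open whether UCT has regret $C\sqrt{n\log n}$ for a possibly huge constant $C$ that depends only on the shape of the tree. To our knowledge, the gap-free rate has not been determined for any depth above one, even with deterministic rewards.

**The problem (informal).** Fix a tree and the exploration constants of UCT. Let $V$ be the value of the root and $\bar X_n$ the average reward of the first $n$ simulations. How large can $V-\bar X_n$ be when the leaf means range over $[0,1]$? With one player, this is the average regret. With two, it is the error of UCT's estimate of the game value.

### 1.1 Contributions

Theorems 3.1 and 3.2 give matching upper and lower bounds. For example, take a complete binary planning tree of depth $D$, deterministic rewards and one exploration constant $c$. With exponents rounded,

$$
\sup_\mu\,(V-\bar X_n)\asymp
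\begin{cases}
\sqrt{\log n/n}, & D\le4,\\
n^{-0.412}(\log n)^{-1/2}, & D=5,\\
(\log n)^{-2.35}(\log\log n)^{-2.85}, & D=6.
\end{cases}
$$

Every further level replaces $n$ by $\log n$. Neither the threshold nor the exponents depend on $c$.

**The slowdown is typical.** It does not come from unlucky samples. It occurs without noise, and under noise it occurs with probability as close to one as desired. The cause is that a subtree's own exploration can lower its average by more than its parent's bonus adds back.

**The cost of a good move.** We determine the exact height of the tower of exponentials in $1/\varepsilon$ that UCT needs to recommend an $\varepsilon$-optimal move. It is $D-5$ for binary trees and $D-2$ for branching factor at least seven.

**The correct tuning.** Multiplying a child's bonus by the square root of its number of leaves restores the square-root rate. In planning trees, this growth is necessary up to a factor of seven. For binary trees it replaces the base $1+\sqrt2$ of Coquelin and Munos by $\sqrt2$.

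### 1.2 Technical overview

This subsection is heuristic. The proofs are in Appendix A.

**Equalized indices.** A UCB rule keeps the indices of its arms nearly equal. Kalvit and Zeevi (2021) and Han et al. (2024) use this to compute bandit allocations, and Chen and Lu (2025) analyze the actual run as a perturbation of the equalized solution. We apply these techniques to arms that are themselves learners.

Consider a maximizing node with $K$ children. Suppose its optimal child trails its value by at most $\gamma\sqrt{\log m/m}$ after $m$ visits, and receives a fraction $x$ of $n$ visits. The common index is then at least $V+(c-\gamma)\sqrt{\log n/(xn)}$. Each child's average equals the common index minus its bonus. Averaging over the children bounds the node's error by $F(x)\sqrt{\log n/n}$, where

$$
F(x)=c\sqrt x+c\sqrt{(K-1)(1-x)}-\frac{c-\gamma}{\sqrt x}. \tag{1}
$$

If $\gamma<c$, the next level inherits the constant $\max F$. We construct leaf values that attain this constant at all levels together.

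**Breakdown.** If $\gamma>c$, the index of the optimal child can be as low as
$$V+\frac{c\sqrt{\log n}-\gamma\sqrt{\log m}}{\sqrt m}.$$
This is below $V$ once $m>n^{c^2/\gamma^2}$, so a slightly inferior sibling can take all remaining visits. Such decoy siblings also appear in the chain of Coquelin and Munos (2007). There they hide an unvisited leaf. Here the optimal subtree is hidden by the cost of its exploration.

**Additional notation.** Logarithms are natural. Put $s_n=\sqrt{\log n/n}$, $g(n)=\sqrt{n\log n}$ and $z_+=\max\{z,0\}$. The iterated logarithms are $\ell_0(x)=x$ and $\ell_{r+1}(x)=\max\{1,\log\ell_r(x)\}$. The relation $\asymp$ means equality up to constant factors for large $n$. Constants may depend on the tree's shape and on the exploration constants, but never on the leaf means.

**Organization of the paper.** Section 2 describes the model, Section 3 states the rates, and Section 4 derives their consequences.

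## 2 Preliminary

**The tree model.** Leaves have height $0$ and the root has height $D$. Each node of height $h\ge1$ has $K_h\ge2$ children, so there are $L=K_1\cdots K_D$ leaves. Each level is labeled MAX or MIN. In a *planning tree* all levels are MAX.

Leaf $i$ has value $\mu_i\in[0,1]$. The value $V_v$ of an internal node $v$ is the maximum or minimum of its children's values, according to its label. The $j$-th visit to leaf $i$ returns the reward $\mu_i+\xi_{i,j}$.

**Assumption 2.1 (Rewards).** For each leaf $i$, the variables $\xi_{i,1},\xi_{i,2},\dots$ are i.i.d., centered and $\sigma$-sub-Gaussian. Their law may depend on the leaf and on its mean.

This covers Bernoulli rewards. The case $\sigma=0$ is that of deterministic rewards.

**The UCT algorithm.** Each simulation descends from the root to a leaf, and every node on the path records the reward. Let $W_v(m)$ be the sum of the first $m$ rewards recorded by $v$, and let $\bar X_v(m)=W_v(m)/m$. For a child $u$ of $v$, let $N_u(t)$ count how many of the first $t$ visits to $v$ continue to $u$.

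> **Algorithm 1: UCT at a node of height $h$ that has been visited $t$ times.**
>
> 1. If some child is unvisited, select such a child.
> 2. Otherwise, at a MAX level, select a child maximizing $\bar X_u(N_u(t))+c_h\sqrt{\log t/N_u(t)}$.
> 3. Otherwise, at a MIN level, select a child minimizing $\bar X_u(N_u(t))-c_h\sqrt{\log t/N_u(t)}$.

The constants $c_h$ are positive, and standard UCT takes them all equal. Ties follow arbitrary priority orders, fixed in advance for each node and visit number.

The sequence $W_v(1),W_v(2),\dots$ depends only on the subtree of $v$. It is therefore defined for all $m$, however often the parent selects $v$. The *shortfall* of $v$ is
$$S_v(m)=mV_v-W_v(m).$$
At the root we write $V$, $\bar X_n$ and $S(n)$.

## 3 Main Result

For $0\le\gamma<c$, let $\Phi_{K,c}(\gamma)=\max_{0<x\le1}F(x)$, with $F$ as in (1). Starting from $\gamma_0=0$, define

$$
\gamma_h=\begin{cases}
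\sqrt{K_h}\,\gamma_{h-1}&\text{if level $h$ is MIN},\\
\Phi_{K_h,c_h}(\gamma_{h-1})&\text{if level $h$ is MAX and }\gamma_{h-1}<c_h.
\end{cases}\tag{2}
$$

The recursion stops at the first MAX level $h^\star$ with $\gamma_{h^\star-1}\ge c_{h^\star}$, the *breakdown level*. If there is none, set $h^\star=\infty$.

Throughout, we exclude the boundary case $\gamma_{h^\star-1}=c_{h^\star}$. It concerns a null set of exploration constants, and it does not arise for standard UCT on the complete trees of Section 4.1. When $h^\star$ is finite, let $r$ be the number of MAX levels strictly above it, and set
$$
\rho=\left(\frac{c_{h^\star}}{\gamma_{h^\star-1}}\right)^2\in(0,1),\qquad \beta=\frac{\rho}{2(1-\rho)}.
$$

**Theorem 3.1 (Deterministic rewards).** Let $\sigma=0$ and $\mathcal E_n=\sup_{\mu\in[0,1]^L}(V-\bar X_n)$.

1. If $h^\star=\infty$, then $\mathcal E_n=\gamma_D\sqrt{\log n/n}+O\big(1/\sqrt{n\log n}\big)$.
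2. If $h^\star\le D$ and $r=0$, then $\mathcal E_n\asymp n^{-\rho/2}(\log n)^{-1/2}$.
3. If $h^\star\le D$ and $r\ge1$, then $\mathcal E_n\asymp \ell_r(n)^{-\beta}\,\ell_{r+1}(n)^{-\beta-1/2}$.

Noise changes neither the leading constant in the first case nor the leading exponents in the others.

**Theorem 3.2 (Noisy rewards).** Fix $\sigma\ge0$, $\delta\in(0,1)$ and $\varepsilon>0$. In the three cases of Theorem 3.1, respectively, let
$$
\phi_n^\pm=(\gamma_D\pm\varepsilon)\sqrt{\log n/n},\qquad
\phi_n^\pm=n^{-\rho/2\pm\varepsilon},\qquad
\phi_n^\pm=\ell_r(n)^{-\beta\pm\varepsilon}.
$$
There is an $n_0$, independent of the means and of the noise laws, with the following properties under Assumption 2.1.

(a) On every instance, with probability at least $1-\delta$, we have $V-\bar X_n\le\phi_n^+$ for all $n\ge n_0$.

(b) For every $n\ge n_0$ there are leaf means such that, for every choice of noise laws, $V-\bar X_n\ge\phi_n^-$ with probability at least $1-\delta$.

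**Remark 3.1 (Overestimation).** Replacing each reward $X$ by $1-X$ and exchanging MAX with MIN leaves the run unchanged. The theorems applied to the exchanged labels therefore give the worst case of $\bar X_n-V$. The worst absolute error is the larger of the two rates.

**Remark 3.2 (Scope).** Part (a) is a statement at fixed confidence. It does not bound the expected error under noise, to which rare events also contribute. The constants and $n_0$ can be very large for deep trees.

## 4 Implications

### 4.1 Standard UCT

Take a planning tree with $K_h=K$ and $c_h=c$. Since $\Phi_{K,c}(c\gamma)=c\,\Phi_{K,1}(\gamma)$, the quantities $h^\star$, $\rho$ and $\beta$ do not depend on $c$. Each step of (2) maximizes an explicit concave function of one variable. The rounded values are as follows, and trees of depth below $h^\star$ have no breakdown.

| $K$ | $\gamma_1/c,\ \gamma_2/c,\dots$ | $h^\star$ | $\rho/2$ | $\beta$ |
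|---|---|---|---|---|
| 2 | 0.226, 0.476, 0.761, 1.101 | 5 | 0.412 | 2.35 |
| 3 | 0.419, 0.922, 1.605 | 4 | 0.194 | 0.317 |
| 4 | 0.592, 1.355 | 3 | 0.272 | 0.598 |
| 5 | 0.750, 1.787 | 3 | 0.157 | 0.228 |
| 6 | 0.898, 2.234 | 3 | 0.100 | 0.125 |
| 7 | 1.037 | 2 | 0.465 | 6.66 |

Because $\gamma_1$ increases with $K$, we have $h^\star=2$ for all $K\ge7$. Moreover $\gamma_1\sim c\sqrt K$ as $K\to\infty$: the upper bound is Cauchy–Schwarz, and the lower bound follows from $x=K^{-1/3}$. For large $K$, the error is thus roughly $n^{-1/(2K)}$ at depth two and $(\log n)^{-1/(2K)}$ at depth three.

For complete alternating games in which level $1$ is MAX, recursion (2) gives $h^\star=7$ for $K=2$, $h^\star=5$ for $K=3$, and $h^\star=3$ for $K\ge4$. The inequality at breakdown is strict in each case. With the labels exchanged, breakdown occurs one level higher.

### 4.2 The recommended move

**Corollary 4.1.** Consider a planning tree with deterministic rewards and $h^\star\le D$. Let $u_n$ be a most visited child of the root. Then $\sup_\mu(V-V_{u_n})\asymp\mathcal E_n$.

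Consequently, as $\varepsilon\to0$, the least budget from which $u_n$ is $\varepsilon$-optimal on every instance is $\varepsilon^{-2/\rho+o(1)}$ if $D=h^\star$. If $D>h^\star$, it is the $(D-h^\star)$-fold exponential of $\varepsilon^{-1/\beta+o(1)}$.

*Proof.* Every reward is at most $V$, and at least $n/K_D$ rewards are at most $V_{u_n}$. Hence $V-V_{u_n}\le K_D\mathcal E_n$. Conversely, the hard instance at the root is built by Lemma A.5. Its only optimal child receives $o(n)$ visits, and every other child has a gap of order $\mathcal E_n$. Inverting the rates gives the budget. ∎

### 4.3 The choice of exploration constants

**Corollary 4.2.**

(a) For any labeling, the choice $c_h=c_1\sqrt{K_1\cdots K_{h-1}}$ has no breakdown and gives $\gamma_D<c_1\sqrt L$.

(b) Suppose a planning tree has $\mathcal E_n\le n^{-1/2+o(1)}$. Then $c_h>\frac17c_1\sqrt{K_1\cdots K_{h-1}}$ for all $h$, and $\gamma_D\ge\frac17c_1\sqrt L$.

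*Proof.* For (a), Cauchy–Schwarz gives $\sqrt x+\sqrt{(K-1)(1-x)}\le\sqrt K$. So $\gamma_{h-1}<c_h$ implies $\gamma_h<c_h\sqrt{K_h}$ at both kinds of level. Induction proves the claim.

For (b), Theorem 3.1 excludes a breakdown, so $c_h>\gamma_{h-1}$ for all $h$. Evaluating (1) at $x=1/K_h$ gives $\gamma_h\ge\sqrt{K_h}\gamma_{h-1}$. Evaluating it at $x=4/5$ gives
$$\gamma_1\ge c_1\frac{\sqrt{K_1-1}-1/2}{\sqrt5}\ge\frac{c_1\sqrt{K_1}}7.$$
Multiplying these inequalities completes the proof. ∎

With the tuning in (a), UCT keeps its logarithmic bonus and averaging backups. With high probability, its regret for large $n$ is at most $c_1\sqrt{Ln\log n}$, the order of the gap-free bound for UCB1 run directly on the leaves.

## 5 Conclusion

The gap-free rate of UCT is decided by comparing each level's exploration constant with the worst-case exploration cost of the subtree below it. Recursion (2) computes that cost exactly, and its first failure fixes the exponents at every greater depth. The boundary case of equality remains open, as do game trees whose sibling subtrees have different shapes.

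## Appendix A. Proof of Theorems 3.1 and 3.2

### A.1 Helper lemmas

For $B\ge0$ and $m\ge1$, put
$$\psi(m)=B(1+\log m)^{1/4},\qquad \omega(m)=\sqrt m\,\psi(m),$$
and let $\omega(0)=0$. Call a noise array *regular* if $|\sum_{j\le m}\xi_{i,j}|\le\omega(m)/L$ for every leaf $i$ and every $m$. Deterministic rewards are regular with $B=0$.

Under regular noise, the first $m$ rewards of any node contain total noise at most $\omega(m)$ in absolute value. The $m$-th reward alone contains at most $2\omega(m)$.

**Lemma A.1.** For every $\delta\in(0,1)$ there is $B=B(\delta,\sigma,L)>0$ such that the noise is regular with probability at least $1-\delta$.

*Proof.* Assume $\sigma>0$. For $k\ge0$ and $2^{k-1}<m\le2^k$, we have $1+\log m\ge(k+1)/4$, so $\omega(m)^2\ge B^22^{k-2}\sqrt{k+1}$. Doob's inequality for the exponential submartingale gives
$$\mathbb P\Big(\max_{m\le2^k}\Big|\sum_{j\le m}\xi_{i,j}\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2^{k+1}\sigma^2}\Big).$$
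The failure probability is therefore at most $2L\sum_{k\ge0}\exp\big(-B^2\sqrt{k+1}/(8\sigma^2L^2)\big)$. This tends to zero as $B\to\infty$. ∎

For $0<a<1/2$, $b\ge0$ and $x\ge1$, define the nonincreasing functions
$$
\varphi_0(x)=x^{-a}\ell_1(x)^{-b},\qquad
\varphi_q(x)=\big(\ell_q(x)^a\,\ell_{q+1}(x)^b\big)^{-1/(1-2a)}\quad(q\ge1).
$$
Each function $\sqrt x\,\varphi_q(x)$ is eventually increasing and tends to infinity. Also $g(n)=o(n\varphi_q(n))$ and $\varphi_q=O(\varphi_{q+1})$. Put
$$m_q(n)=\frac{\log n}{\varphi_{q+1}(n)^2},\qquad \alpha_0=a,\qquad\alpha_q=0\quad(q\ge1).$$

**Lemma A.2.** There is $\kappa_q>0$ such that, for every fixed $M>0$ and every sequence $x\sim Mm_q(n)$,
$$
\varphi_q(x)\sim\kappa_qM^{-\alpha_q}\varphi_{q+1}(n),\qquad
\sqrt x\,\varphi_q(x)\sim\kappa_qM^{1/2-\alpha_q}\sqrt{\log n}.
$$

*Proof.* For $q=0$ and large $n$, we have $m_0(n)=\ell_1(n)^{1/(1-2a)}\ell_2(n)^{2b/(1-2a)}$. Thus $\log x\sim\ell_2(n)/(1-2a)$, and substitution gives the first claim with $\kappa_0=(1-2a)^b$.

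For $q\ge1$ we have $\log x\sim\ell_2(n)$. Hence $\ell_j(x)\sim\ell_{j+1}(n)$ for all $j\ge1$, and the first claim holds with $\kappa_q=1$. The second claim follows from the first. ∎

### A.2 Proof of the theorems

The two main lemmas are deterministic. Fix $B$. Constants may now also depend on $B$, $a$ and $b$, and all bounds are uniform over regular noise and tie-breaking. For $h\ge h^\star$, let $r(h)$ count the MAX levels in $(h^\star,h]$.

**Lemma A.3 (Upper bounds).** Let $v$ have height $h$. The following hold for all leaf means and all $n\ge1$.

(a) If $h<h^\star$, then $S_v(n)\le\gamma_hg(n)+C(1+\omega(n))$.

(b) If $h\ge h^\star$, then $S_v(n)\le Cn\varphi_{r(h)}(n)$. Here $(a,b)=(\rho/2,1/2)$ if $B=0$. If $B>0$, then $b=0$ and $a\in(0,\rho/2)$ is arbitrary.

Call the means on a subtree *normalized* if they lie in $[0,1/2]$ and the subtree has value $1/2$. Apart from noise, each visit to such a subtree adds a nonnegative amount to its shortfall. Therefore
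$$
S(m)\ge-\omega(m),\qquad S(m+1)\ge S(m)-2\omega(m+1).\tag{3}
$$

A positive sequence $(e_n)$ is *attainable at height $h$* if, for all large $n$, some normalized means at that height give
$$S(t)\ge te_n-o(ne_n)$$
uniformly over $0\le t\le n$ and regular noise. Finally, put $E(n)=\omega(n)+\sqrt{n/\log n}$, so that $E(n)=o(g(n))$.

**Lemma A.4 (Lower bounds).**

(a) If $h<h^\star$, then for all large $n$ some normalized means at height $h$ give $S(t)\ge\gamma_hs_nt-CE(n)$ for all $t\le n$ and all regular noise.

(b) If $h\ge h^\star$, some sequence $e_n\asymp\varphi_{r(h)}(n)$ is attainable at height $h$. Here $(a,b)=(\rho/2,1/2)$ if $B=0$. If $B>0$, then $b=0$ and $a\in(\rho/2,1/2)$ is arbitrary.

*Proof of Theorem 3.1.* Apply both lemmas with $B=0$ and $h=D$, taking $t=n$ in Lemma A.4. For $(a,b)=(\rho/2,1/2)$, we have $a/(1-2a)=\beta$ and $b/(1-2a)=\beta+1/2$. ∎

*Proof of Theorem 3.2.* Take $B$ from Lemma A.1 and apply both lemmas on the event that the noise is regular. The first case follows from $E(n)=o(g(n))$. In the other cases, choose $a$ on the appropriate side of $\rho/2$ with
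$$|a-\rho/2|<\varepsilon,\qquad |a/(1-2a)-\beta|<\varepsilon.$$
The strict inequalities absorb the constants for large $n$. The means in Lemma A.4 depend on the noise only through $B$. ∎

### A.3 Proof of Lemma A.3

We use induction on $h$. At a leaf, $S_v(n)\le\omega(n)$. For $h\ge1$, write $K=K_h$, $c=c_h$ and $n_u=N_u(n)$. Since $S_v(n)\le n+\omega(n)$, it suffices to treat large $n$. In particular, every child has been visited.

**MIN levels.** Here $V_v\le V_u$ for each child, so $S_v(n)\le\sum_uS_u(n_u)$. Part (a) follows from $\sum_ug(n_u)\le\sqrt K\,g(n)$. Part (b) follows because $m\varphi_q(m)$ is eventually increasing and unbounded.

**A comparison at MAX levels.** We use the last-selection argument of Auer et al. (2002), applied to subtrees as in Coquelin and Munos (2007). Let $*$ be a child with $V_*=V_v$. Then
$$S_v(n)=S_*(n_*)+\sum_{u\ne*}\big(n_uV_v-W_u(n_u)\big).$$
The last reward of each child $u\ne*$ contributes at most $1+2\omega(n)$.

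Suppose $k_u=n_u-1\ge1$. The last selection of $u$ was made by comparing indices, after $t_u$ visits to $v$ and $m_u$ visits to $*$. These satisfy $1\le m_u\le n_*$ and $k_u+m_u\le t_u\le n$. Since the index of $u$ was at least that of $*$,
$$
k_uV_v-W_u(k_u)\le T_u:=k_u\left(\frac{S_*(m_u)}{m_u}-c\sqrt{\frac{\log t_u}{m_u}}\right)+c\sqrt{k_u\log t_u}.
$$
Set $T_u=0$ when $k_u=0$. We obtain
$$
S_v(n)\le S_*(n_*)+\sum_{u\ne*}T_u+K(1+2\omega(n)).\tag{4}
$$

**Case 1. A MAX level below $h^\star$.** Let $\gamma=\gamma_{h-1}<c$, and let $A$ be the constant of part (a) at height $h-1$. For a child with $k_u\ge1$, drop the subscript $u$. Since $m\le t$,
$$
T\le\sqrt{\log t}\left(c\sqrt k-(c-\gamma)\frac k{\sqrt m}\right)+A(1+\omega(m))\frac km.\tag{5}
$$
The last term is at most $A(1+\psi(t))k/\sqrt m$. Choose $t_0$ such that $A(1+\psi(t))\le\frac12(c-\gamma)\sqrt{\log t}$ for $t\ge t_0$.

If $t<t_0$, then $T\le C$. If $t\ge t_0$ and $T>0$, then $c\sqrt k>\frac12(c-\gamma)k/\sqrt m$. This gives $k/m\le4c^2/(c-\gamma)^2$, so the last term of (5) is at most $C(1+\omega(n))$. In all cases,
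$$
T_u\le\sqrt{\log n}\left(c\sqrt{k_u}-(c-\gamma)\frac{k_u}{\sqrt{n_*}}\right)_++C(1+\omega(n)).
$$

Let $P$ be the set of children for which the bracket is positive. Put $n'=n_*+\sum_{u\in P}k_u\le n$ and $x=n_*/n'$. By Cauchy–Schwarz,
$$
\gamma\sqrt{n_*}+\sum_{u\in P}\left(c\sqrt{k_u}-(c-\gamma)\frac{k_u}{\sqrt{n_*}}\right)
\le\sqrt{n'}\left(\gamma\sqrt x+c\sqrt{(K-1)(1-x)}-(c-\gamma)\frac{1-x}{\sqrt x}\right).
$$
The right side equals $\sqrt{n'}F(x)$, which is at most $\gamma_h\sqrt n$. Together with (4) and the induction hypothesis for $S_*(n_*)$, this proves (a).

For the remaining cases, let $U(m)\ge0$ be the induction bound on $S_*(m)$, and define
$$G(t)=\sup_{m\ge1}\left(\frac{U(m)}m-c\sqrt{\frac{\log t}m}\right)_+.$$
This is bounded because $U(m)/m$ is bounded. Since $k_u\le t_u$, inequality (4) gives
$$
S_v(n)\le\max_{m\le n}U(m)+K\max_{2\le t\le n}tG(t)+Cg(n).
$$
It therefore suffices to show $G(t)=O(\varphi_{r(h)}(t))$.

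**Case 2. The level $h^\star$.** Now $\gamma=\gamma_{h-1}>c$ and $U(m)=\gamma g(m)+A(1+\omega(m))$. With $z=t^\rho$, the expression inside $G(t)$ is
$$
\frac1{\sqrt m}\left(\gamma\big(\sqrt{\log m}-\sqrt{\log z}\big)+\frac A{\sqrt m}+A\psi(m)\right).\tag{6}
$$

Let $B=0$ and let $t$ be large. For $m\le\sqrt z$, the first term in the bracket is below $-A$, so (6) is negative. For general $m$, concavity of the square root gives
$$\sqrt{\log m}-\sqrt{\log z}\le\frac{\log(m/z)}{2\sqrt{\log z}}.$$
Thus (6) is also negative for $\sqrt z\le m\le z/2$, where $A/\sqrt m\le Az^{-1/4}$. For $m\ge z/2$ it is at most $C/\sqrt{z\log z}$, because $y^{-1/2}\log y$ is bounded above. Hence $G(t)=O\big(t^{-\rho/2}(\log t)^{-1/2}\big)$.

Let $B>0$, and pick $p\in(2a,\rho)$. For large $t$ and $m\le t^p$, expression (6) is negative, because $\psi(t)=o(\sqrt{\log t})$. For $m>t^p$, we have $U(m)/m\le Cs_m\le Ct^{-a}$. Hence $G(t)=O(t^{-a})$.

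**Case 3. A MAX level above $h^\star$.** Here $U(m)=Am\varphi_q(m)$ with $q=r(h)-1$. The function $\sqrt m\,\varphi_q(m)$ is eventually increasing. By Lemma A.2, there is therefore a small $M>0$ such that, for large $t$,
$$A\sqrt m\,\varphi_q(m)\le c\sqrt{\log t}\qquad\text{for all }m\le Mm_q(t).$$
These $m$ do not contribute to $G(t)$. Consequently $G(t)\le A\varphi_q(Mm_q(t))=O(\varphi_{q+1}(t))$. ∎

### A.4 Proof of Lemma A.4(a)

We use induction on $h$. At a leaf, take the mean $1/2$. For $h\ge1$, write $K=K_h$, $c=c_h$ and $\gamma=\gamma_{h-1}$.

For a fixed $x\in(0,1)$, put $n'=\lceil xn\rceil$ and $d=\gamma s_n/\sqrt x$. Since $s_n/\log n\le E(n)/n$,
$$s_{n'}=s_n/\sqrt x+O(E(n)/n).\tag{7}$$
The induction hypothesis at horizon $n'$ thus provides normalized means for a child $u$ such that
$$
S_u(m)\ge dm-CE(n)\qquad(0\le m\le n').\tag{8}
$$

**Case 1. A MIN level.** Take $x=1/K$, so that $d=\gamma_hs_n$. Give every child the means in (8). The resulting means are normalized and $S_v(t)=\sum_uS_u(N_u(t))$. It suffices to prove $S_u(N_u(t))\ge dN_u(t)-CE(n)$ for every child and every $t\le n$.

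By (8), we may assume that $k=N_u(t)-1\ge n'$. Suppose the last selection of $u$ came after $\tau$ visits to $v$, so that $k\le\tau<n$. At that moment a least visited child $w$ had $j$ visits, with $1\le j\le\tau/K<n'$. The selection rule gives
$$
\frac{S_u(k)}k\ge\frac{S_w(j)}j+c\sqrt{\log\tau}\left(\frac1{\sqrt j}-\frac1{\sqrt k}\right).\tag{9}
$$

Let $M=(2+2\gamma_h/c)^2$. If $j\ge k/M$, drop the nonnegative last term and apply (8) to $w$. This gives $S_u(k)\ge dk-MCE(n)$.

If $j<k/M$, then (3) gives $S_w(j)/j\ge-\psi(\tau)/\sqrt j\ge-\frac c2\sqrt{\log\tau/j}$ for large $n$. The right side of (9) is then at least
$$c\left(\frac{\sqrt M}2-1\right)\sqrt{\frac{\log\tau}k}\ge\gamma_hs_k\ge d.$$

In both situations, (3) accounts for the last visit at an additional cost of $O(E(n))$.

**Case 2. A MAX level.** Here $\gamma<c$. The function $F$ has positive derivative on $(0,1/K]$, and its derivative tends to $-\infty$ at $1$. Its maximizer $x$ therefore lies in $(1/K,1)$, and
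$$\lambda:=\sqrt{\frac{x(K-1)}{1-x}}>1.$$

Give one child $*$ the means in (8). Give every leaf below the other children the mean $1/2-\Delta$, where
$$
\Delta=d+\frac{c(\lambda-1)}{\sqrt x}s_n-A'\frac{E(n)}n.
$$
The constant $A'>0$ is chosen below. For large $n$ we have $d<\Delta\le C_1s_n\le1/2$, with $C_1$ independent of $A'$. In particular, the means are normalized.

*Claim.* There is a constant $k_0$ such that, for large $n$, child $*$ is not selected after $\tau<n$ visits to $v$ if its count $k$ satisfies $\max\{x\tau,k_0\}\le k\le n'$.

Suppose it is selected. Some sibling has count $j$ with
$$1\le j\le\frac{\tau-k}{K-1}\le\frac k{\lambda^2}.$$
The index of this sibling is at least $\frac12-\Delta+(c\sqrt{\log\tau}-\psi(k))/\sqrt j$. For large $k_0$ the numerator is positive, since $\tau\ge k$. Comparing indices, and using $j\le k/\lambda^2$ and $\tau\ge k$, gives
$$
\Delta\ge\frac{S_*(k)}k+c(\lambda-1)s_k-\lambda\frac{\omega(k)}k.\tag{10}
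$$

First insert $S_*(k)\ge-\omega(k)$. For large $k_0$, this yields $C_1s_n\ge\frac c2(\lambda-1)s_k$. The function $s_k$ decreases for $k\ge3$, and $s_{\eta n}/s_n\to\eta^{-1/2}$ for fixed $\eta$. Hence $k\ge\eta n$ for a constant $\eta>0$ independent of $A'$.

Now insert (8) into (10), and use $s_k\ge s_{n'}$, (7) and $k\ge\eta n$. We get
$$\Delta\ge d+\frac{c(\lambda-1)}{\sqrt x}s_n-C_2\frac{E(n)}n,$$
with $C_2$ independent of $A'$. Choosing $A'>C_2$ gives a contradiction and proves the claim.

The claim with $k=n'$ shows that $N_*(t)\le n'$ for all $t\le n$. Applied to the last selection of $*$, it also gives $N_*(t)\le xt+k_0+1$. By (8) and $\Delta\ge d$,
$$
S_v(t)\ge dN_*(t)+\Delta(t-N_*(t))-CE(n)\ge t\big(xd+(1-x)\Delta\big)-C'E(n).
$$
Finally,
$$
xd+(1-x)\Delta=\frac{\gamma+c(1-x)(\lambda-1)}{\sqrt x}\,s_n-O(E(n)/n).
$$
The coefficient of $s_n$ equals $F(x)=\gamma_h$. ∎

### A.5 Proof of Lemma A.4(b)

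**Lemma A.5 (Decoy siblings).** Let level $h$ be MAX, with constant $c$. Let the integers $m=m(n)\to\infty$ and the positive numbers $\Delta=\Delta(n)\to0$ satisfy $m=o(n)$ and $\omega(n)=o(n\Delta)$. Suppose that, for large $n$, some normalized means at height $h-1$ give
$$
\frac{S(m)}m\ge\Delta+c\sqrt{\frac{\log n}m}\tag{11}
$$
under all regular noise. Give these means to one child $*$, and give all other leaves the mean $1/2-\Delta$. Then $*$ receives at most $m$ of the first $n$ visits for large $n$, and $\Delta(n)$ is attainable at height $h$.

*Proof.* Suppose $*$ has count $m$ after $\tau<n$ visits to its parent. For large $n$, all siblings have been visited by then. By (11), the index of $*$ is at most $1/2-\Delta$. A sibling with count $j$ has index at least
$$\frac12-\Delta+\frac{c\sqrt{\log\tau}-\psi(\tau)}{\sqrt j}.$$
This exceeds $1/2-\Delta$ because $\tau\ge m\to\infty$. So $*$ is not selected again.

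All means are at most $1/2$, and the value is $1/2$. Hence, for all $t\le n$,
$$S(t)\ge(t-m)\Delta-\omega(n)=t\Delta-o(n\Delta).\qquad∎$$

We now prove Lemma A.4(b) by induction on $h\ge h^\star$.

**Case 1. The level $h^\star$.** Put $\gamma=\gamma_{h^\star-1}$, so that $c=\gamma\sqrt\rho$. Part (a) at horizon $m$ gives normalized means and a constant $A$ with
$$
\frac{S(m)}m-c\sqrt{\frac{\log n}m}\ge
\frac1{\sqrt m}\left(\gamma\big(\sqrt{\log m}-\sqrt{\rho\log n}\big)-\frac A{\sqrt{\log m}}-A\psi(m)\right).\tag{12}
$$

If $B=0$, take $m=\lceil Mn^\rho\rceil$, where $\gamma\log M=2(A+1)$. Then
$$\gamma\big(\sqrt{\log m}-\sqrt{\rho\log n}\big)\ge\frac{\gamma\log M}{2\sqrt{\log m}}=\frac{A+1}{\sqrt{\log m}}.$$
Thus (11) holds with $\Delta=1/\sqrt{m\log m}\asymp\varphi_0(n)$.

If $B>0$, take $m=\lceil n^{2a}\rceil$. The bracket in (12) tends to infinity because $2a>\rho$. Thus (11) holds with $\Delta=n^{-a}=\varphi_0(n)$.

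In both cases $m=o(n)$ and $\omega(n)=o(n\Delta)$, so Lemma A.5 applies.

**Case 2. A MIN level above $h^\star$.** Give every child the means that attain $e_n$ at horizon $n$. The result is normalized, and
$$S_v(t)=\sum_uS_u(N_u(t))\ge te_n-o(ne_n).$$
The same sequence is therefore attainable, and $r(h)=r(h-1)$.

**Case 3. A MAX level above $h^\star$.** Suppose $e_m\asymp\varphi_q(m)$ is attainable at height $h-1$, where $q=r(h)-1$. Take $m=\lceil Mm_q(n)\rceil$. By Lemma A.2, a sufficiently large constant $M$ ensures that, for large $n$,
$$e_m\ge4c\sqrt{\log n/m},\qquad e_m\asymp\varphi_{q+1}(n).$$
Attainability gives $S(m)/m\ge e_m/2$ for large $n$, so (11) holds with $\Delta=e_m/4$. Since $m\to\infty$, $m=o(n)$ and $\omega(n)=o(n\Delta)$, Lemma A.5 shows that $\Delta\asymp\varphi_{q+1}(n)$ is attainable at height $h$. This completes the induction. ∎
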